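\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Ricc}{\operatorname{Ricc}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}_2}
\newcommand{\Xb}{\bar X}
\newcommand{\mb}{\bar m}
\newcommand{\Sigb}{\bar\Sigma}
\newcommand{\pib}{\bar\pi}
\newcommand{\pit}{\widetilde\pi}
\newcommand{\psib}{\bar\psi}
\newcommand{\mN}{m^{(N)}}
\newcommand{\SigN}{\Sigma^{(N)}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Stability Estimates for\\
Scalar Ensemble Kalman Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Taghvaei, Mehta
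and Georgiou for a family of mean-field ensemble Kalman filters (EnKF). The
setting is theirs: a scalar linear Gaussian model in continuous time that is
controllable and observable. The proof rests on a cancellation. The
mean-square error of the mean and the error of the variance solve the same
linear differential equation, so their difference solves a homogeneous one.
Its decay rate is found by factoring a quadratic polynomial. The original
rates are recovered, with explicit constants that do not depend on the
initial distributions. The same factorization gives the accompanying bound
for the empirical variance, under the original moment assumption and without
the original threshold on the number of particles.
\end{abstract}

\section{Introduction}

Let a signal $X_t$ and its observation $Z_t$ obey
\begin{equation}\label{eq:model}
\begin{aligned}
\ud X_t&=AX_t\ud t+\sigma_B\ud B_t, & X_0&\sim N(m_0,\Sigma_0),\\
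\ud Z_t&=HX_t\ud t+\ud W_t, & Z_0&=0,
\end{aligned}
\end{equation}
where $A,H,\sigma_B$ are real numbers, $B$ and $W$ are standard Brownian
motions, and $X_0,B,W$ are independent. Write $\cZ_t=\sigma(Z_s:s\le t)$ and
$\Sigma_B=\sigma_B^2$. By the theorem of \citet{KB}, the law of $X_t$ given
$\cZ_t$ is $\pi_t=N(m_t,\Sigma_t)$, where
\begin{equation}\label{eq:KF}
\begin{aligned}
\ud m_t&=Am_t\ud t+H\Sigma_t(\ud Z_t-Hm_t\ud t)=:\cT_t(m_t,\Sigma_t),\\
\dot\Sigma_t&=2A\Sigma_t+\Sigma_B-H^2\Sigma_t^2=:\Ricc(\Sigma_t).
\end{aligned}
\end{equation}
The innovation $I_t=Z_t-\int_0^tHm_s\ud s$ is a standard Brownian motion in
the filtration $\cZ_t$ \citep{Kailath}. These are the only two results of
filtering theory used below.

An ensemble Kalman filter (EnKF) approximates $\pi_t$ by a system of
interacting particles \citep{Evensen}. The particles are modelled on a
\emph{mean-field process} $\Xb_t$, which has conditional law $\pi_t$ when it
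is started from $\pi_0$. Many processes have this property, and
Table~\ref{tab} lists three. \citet{TMG} determined how they behave when
started from a wrong distribution. Their main theorem (Proposition~2 there)
implies that the two stochastic filters in the table forget the initial
error, while the deterministic filter, which comes from optimal transport,
retains its non-Gaussian part.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\caption{Three choices of coefficients in~\eqref{eq:Xbar}. The last requires
$\Sigb_0>0$. The rates are those of Corollary~\ref{cor}.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|}\hline
Algorithm & $G_t$ & $r_t$ & $q_t$ & Rate\\\hline
Perturbed observation (P-EnKF) & $A-H^2\Sigb_t$ & $\sigma_B$ & $H\Sigb_t$
 & $\lambda_0$\\
Square root (S-EnKF) & $A-\frac12H^2\Sigb_t$ & $\sigma_B$ & $0$
 & $\frac12(\lambda_0-A)$\\
Deterministic (D-EnKF) & $A-\frac12H^2\Sigb_t+\frac12\Sigma_B\Sigb_t^{-1}$
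 & $0$ & $0$ & $0$\\\hline
\end{tabular}
\end{table}

Our aim is a simpler proof of that theorem. Propositions 1--3 below
correspond to the propositions with the same numbers in \citet{TMG}.
\begin{enumerate}
\item[(i)] Section~\ref{sec:mf} defines the mean-field process and separates
its mean from its fluctuation.
\item[(ii)] Section~\ref{sec:stab} states the stability theorem, with
constants that depend on the model alone, and compares the proof with the
earlier ones. The proof is in Appendix~\ref{app:stab}.
\item[(iii)] Section~\ref{sec:part} bounds the error of the empirical
variance for any $N\ge2$ particles, under a moment assumption.
\end{enumerate}

The three filters of Table~\ref{tab} are found, in order, in \citet{Reich},
\citet{BR} and \citet{TM}. Stability of the Kalman--Bucy filter is a
classical subject; see \citet{OP} and the review of \citet{BD17}. The
mean-field P-EnKF is studied in arbitrary dimension by \citet{DT}, and under
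detectability by \citet{HPS}. The latter prove contraction towards the
Gaussian laws in a weighted Wasserstein metric, and appeal to \citet{OP} to
compare two Gaussian filters. \citet{BDKR} analyse the scalar empirical
variance in detail.

The ingredients of our proof have known sources. The cancellation is a form
of the comparison between the actual and the computed error covariance of a
mismatched Kalman filter \citep{Nish67,Nish70}. The use of the negative
equilibrium of the Riccati equation, and the product formula for the
difference of two solutions, appear in \citet{BD18};
our~\eqref{eq:psi} is a scalar rewriting of their Floquet-type formula. The
coupling for the non-Gaussian part and the final triangle inequality are
those of \citet{TMG}. The contribution here is to combine these ideas so
that the estimates for the mean and the variance become algebraic.

\medskip\noindent\textbf{Assumption I:} The signal and the observation are
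scalar, as in \citet{TMG}.

\section{The mean-field process}\label{sec:mf}

Let $\pib_0$ be any probability law with a finite second moment. The
mean-field process is a square-integrable solution of
\begin{equation}\label{eq:Xbar}
\ud\Xb_t=\cT_t(\mb_t,\Sigb_t)+G_t(\Xb_t-\mb_t)\ud t
+r_t\ud\bar B_t+q_t\ud\bar W_t,\qquad \Xb_0\sim\pib_0 .
\end{equation}
Here $\mb_t$ and $\Sigb_t$ are the mean and variance of $\pib_t$, the law of
$\Xb_t$ given $\cZ_t$. The processes $\bar B,\bar W$ are standard Brownian
motions, and $\Xb_0,\bar B,\bar W,(X,Z)$ are independent. The coefficients
are deterministic, with $G,r^2,q^2$ locally integrable, and are subject to
\begin{equation}\label{eq:constraint}
2G_t\Sigb_t+r_t^2+q_t^2=\Ricc(\Sigb_t).
\end{equation}
Set
\[
\Phi_t=e^{\int_0^tG_s\ud s},\qquad
\eta_t=\Phi_t\int_0^t\Phi_s^{-1}(r_s\ud\bar B_s+q_s\ud\bar W_s).
\]
The variable $\eta_t$ is centred, Gaussian and independent of $(\Xb_0,Z)$.

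\begin{proposition}\label{prop:mf}
Under \eqref{eq:Xbar}--\eqref{eq:constraint}, the pair $(\mb_t,\Sigb_t)$
solves~\eqref{eq:KF} with initial value $(\mb_0,\Sigb_0)$, and
\begin{equation}\label{eq:rep}
\Xb_t=\mb_t+\Phi_t(\Xb_0-\mb_0)+\eta_t .
\end{equation}
In particular, $\pib_0=\pi_0$ implies $\pib_t=\pi_t$.
\end{proposition}

\begin{proof}
The process $\xi_t=\Phi_t(\Xb_0-\mb_0)+\eta_t$ is centred, is independent of
$Z$, and solves
$\ud\xi_t=G_t\xi_t\ud t+r_t\ud\bar B_t+q_t\ud\bar W_t$. The remainder
$Y=\Xb-\xi$ solves the linear equation
$\ud Y_t=\cT_t(\mb_t,\Sigb_t)+G_t(Y_t-\mb_t)\ud t$ with $Y_0=\mb_0$, so $Y_t$
is $\cZ_t$-measurable. Conditioning on $\cZ_t$ gives $\mb_t=Y_t$ and
$\Sigb_t=\E[\xi_t^2]$. Hence $\ud\mb_t=\cT_t(\mb_t,\Sigb_t)$, and by It\^o's
formula the derivative of $\Sigb_t$ is the left side
of~\eqref{eq:constraint}.
\end{proof}

\begin{remark}
Conversely, one may first solve~\eqref{eq:KF} from $(\mb_0,\Sigb_0)$ and
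then choose coefficients satisfying~\eqref{eq:constraint}.
Formula~\eqref{eq:rep} then defines a solution of~\eqref{eq:Xbar}. This
constructs the three processes of Table~\ref{tab}. In the D-EnKF row,
\eqref{eq:constraint} forces the factor $\frac12$ in front of $H^2\Sigb_t$,
which is missing from the table in \citet{TMG}.
\end{remark}

\section{Stability of the mean-field distribution}\label{sec:stab}

We compare $\pib_t$ with $\pi_t$ by way of the Gaussian law
$\pit_t=N(\mb_t,\Sigb_t)$. Distances are measured in the $2$-Wasserstein
metric $\cW$, the smallest $L^2$ distance between random variables with the
given laws. For Gaussian laws, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:gauss}
\cW(\pit_t,\pi_t)^2=(\mb_t-m_t)^2+\delta_t^2,\qquad
\delta_t:=\Sigb_t^{1/2}-\Sigma_t^{1/2}.
\end{equation}

\noindent\textbf{Assumption II:} $\sigma_B\ne0$ and $H\ne0$
(controllability and observability).

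\medskip
The sign of $A$ is arbitrary. Define
\[
\lambda_0=(A^2+H^2\Sigma_B)^{1/2},\qquad
\Sigma_\infty=\frac{\lambda_0+A}{H^2},\qquad
p=\frac{\lambda_0-A}{H^2},\qquad
\kappa=\frac{\Sigma_\infty+p}{p}=\frac{2\lambda_0}{\lambda_0-A}.
\]
Since $\lambda_0>|A|$, we have $\Sigma_\infty>0$, $p>0$ and $\kappa>1$. The
roots of $\Ricc$ are $-p$ and $\Sigma_\infty$:
\begin{equation}\label{eq:factor}
\Ricc(x)=(x+p)(\lambda_0+A-H^2x).
\end{equation}

\begin{proposition}\label{prop:stab}
Let Assumptions I and II hold, and let $\Xb$ satisfy
\eqref{eq:Xbar}--\eqref{eq:constraint}. The following hold for all $t\ge0$
and all initial variances $\Sigma_0,\Sigb_0\ge0$.
\begin{enumerate}
\item[(i)] The errors of the mean and the variance satisfy
\begin{align}
\E[|\mb_t-m_t|^2]&\le\kappa^2e^{-2\lambda_0t}
\Big(|\mb_0-m_0|^2+\frac{|\Sigb_0-\Sigma_0|^2}{p+\max(\Sigma_0,\Sigb_0)}\Big),
\label{eq:mean}\\
|\Sigb_t-\Sigma_t|&\le\kappa^2e^{-2\lambda_0t}\,|\Sigb_0-\Sigma_0|.
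\label{eq:var}
\end{align}
\item[(ii)] Almost surely,
$\cW(\pib_t,\pit_t)\le e^{\int_0^tG_s\ud s}\,\cW(\pib_0,\pit_0)$.
\item[(iii)] The distance to the exact filter satisfies
\[
\E[\cW(\pib_t,\pi_t)]\le\sqrt5\,\kappa\,e^{-\lambda_0t}\,\cW(\pit_0,\pi_0)
+e^{\int_0^tG_s\ud s}\,\cW(\pib_0,\pit_0).
\]
\end{enumerate}
\end{proposition}

The denominator in~\eqref{eq:mean} is at least $p$, so the bound of
\citet{TMG} for the mean holds with the constant $\kappa^2\max(1,p^{-1})$.
The rate is exact: if $\Sigb_0=\Sigma_0=\Sigma_\infty$, then
$\mb_t-m_t=e^{-\lambda_0t}(\mb_0-m_0)$.

Most of the work lies in part~(i), and this is where the proof is
simplified. The original argument has four stages:
\begin{enumerate}
\item[(a)] solve the Riccati equation in hyperbolic functions;
\item[(b)] differentiate the solution in its initial value and bound the
derivative;
\item[(c)] integrate that bound to control the transition function of
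$A-H^2\Sigb_t$ between any two times;
\item[(d)] write $\mb_t-m_t$ as a stochastic convolution and estimate it
using (b) and (c).
\end{enumerate}
Stage (c) produces a constant that is exponential in the initial variance.
The Floquet-type formula of \citet{BD18} offers a sharper route through
(a)--(c), by an explicit solution in terms of Gramians, but it concerns the
deterministic flow and leaves (d) to be done.

In Appendix~\ref{app:stab}, stages (a)--(c) are replaced by
reading~\eqref{eq:factor} as a linear equation for $\Sigma_t+p$. The only
other fact needed about the Riccati flow is that $\Sigma_t$ stays between
$\Sigma_0$ and $\Sigma_\infty$. Stage (d) is replaced by subtracting one
differential equation from another. The Riccati equation is never solved,
and no convolution is estimated.

For the filters of Table~\ref{tab}, the factor
$\Phi_t=e^{\int_0^tG_s\ud s}$ in parts (ii) and (iii) behaves as follows.

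\begin{corollary}\label{cor}
Under Assumptions I and II,
\[
\Phi_t\le\kappa e^{-\lambda_0t}\quad\text{for the P-EnKF},\qquad
\Phi_t\le\sqrt\kappa\,e^{-(\lambda_0-A)t/2}\quad\text{for the S-EnKF}.
\]
For the D-EnKF with $\Sigb_0>0$, we have $\Phi_t=(\Sigb_t/\Sigb_0)^{1/2}$
and, almost surely,
\[
\lim_{t\to\infty}\cW(\pib_t,\pi_t)
=(\Sigma_\infty/\Sigb_0)^{1/2}\,\cW(\pib_0,\pit_0).
\]
\end{corollary}

Thus the two stochastic filters approach the exact filter exponentially
fast. The deterministic one approaches it if and only if $\pib_0$ is
Gaussian.

\begin{remark}
The cancellation has a statistical meaning. By orthogonality of conditional
expectation,
\[
\E[|\mb_t-m_t|^2]-(\Sigb_t-\Sigma_t)=\E[|\mb_t-X_t|^2]-\Sigb_t .
\]
The right side is the actual mean-square error of the wrongly initialized
filter, less the error that the filter reports. The filter uses the correct
noise intensities, so the noise contributes equally to both terms. This is
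the comparison made by \citet{Nish67}.
\end{remark}

\section{Error of the particle system}\label{sec:part}

For $N\ge2$, suppose that the particles $X^1,\dots,X^N$ solve, for all
$t\ge0$,
\begin{equation}\label{eq:part}
\ud X^i_t=\cT_t(\mN_t,\SigN_t)+G_t(X^i_t-\mN_t)\ud t
+r_t\ud B^i_t+q_t\ud W^i_t .
\end{equation}
Here $\mN_t=\frac1N\sum_iX^i_t$ and
$\SigN_t=\frac1{N-1}\sum_i(X^i_t-\mN_t)^2$. The $B^i,W^i$ are independent
standard Brownian motions, independent of $(X,Z)$ and of the initial
particles. The coefficients are now progressively measurable and
satisfy~\eqref{eq:constraint} with $\SigN_t$ in place of $\Sigb_t$.

\medskip\noindent\textbf{Assumption III:}
$M:=\sup_{t\ge0}\E[(r_t^2+q_t^2)\SigN_t]$ is finite.

\begin{proposition}\label{prop:part}
Let $N\ge2$, and let Assumptions I--III hold for the
system~\eqref{eq:part}. Then, for all $t\ge0$,
\[
\E[|\SigN_t-\Sigb_t|^2]\le\frac{16\kappa^4}{\lambda_0}\,\frac MN
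+2\kappa^4e^{-2\lambda_0t}\,\E[|\SigN_0-\Sigb_0|^2].
\]
\end{proposition}

\citet{TMG} obtain a bound of this form for
$N>16H^4M/(\lambda_0(\lambda_0-A)^2)$, by interpolating along the explicit
Riccati flow and bounding two of its derivatives. The proof in
Appendix~\ref{app:part} applies It\^o's formula to one rational Lyapunov
function and needs no such threshold. For the D-EnKF, $M=0$. Hence the filter
that retains a non-Gaussian initial error is also the one whose variance has
no persistent sampling error.

\begin{remark}
Assumption III is a hypothesis for the given $N$. For the P-EnKF it involves
the third moment of $\SigN_t$, which can be infinite in the stationary
regime when the ensemble is small \citep{BDKR}.
\end{remark}

\section{Conclusion}

For a scalar model that is controllable and observable, the stability
theorem for the mean-field EnKF follows from a factorization, a subtraction
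and a coupling. The constants obtained in this way are independent of the
initial data. The inequalities use the order of the real line, and we make
no claim for vector-valued signals. The conjecture of \citet{TMG} on the
full empirical distribution is also not addressed.

\appendix

\section{Proof of Proposition~\ref{prop:stab}}\label{app:stab}

(i) Put $a_t=A-H^2\Sigma_t$ and $\psi_t=e^{\int_0^ta_s\ud s}$, and define
$\bar a_t,\psib_t$ from $\Sigb_t$ in the same way. By~\eqref{eq:factor},
$\Sigma_t$ stays between $\Sigma_0$ and $\Sigma_\infty$, and
$\frac{\mathrm d}{\mathrm dt}(\Sigma_t+p)=(\lambda_0+a_t)(\Sigma_t+p)$. The
same holds for $\Sigb_t$. Therefore
\begin{equation}\label{eq:psi}
\psi_t=e^{-\lambda_0t}\,\frac{\Sigma_t+p}{\Sigma_0+p}\le\kappa e^{-\lambda_0t},
\qquad
\psib_t=e^{-\lambda_0t}\,\frac{\Sigb_t+p}{\Sigb_0+p}\le\kappa e^{-\lambda_0t}.
\end{equation}

Let $D_t=\Sigb_t-\Sigma_t$ and $v_t=\E[|\mb_t-m_t|^2]$. Subtracting the two
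copies of~\eqref{eq:KF} gives
\begin{equation}\label{eq:diff}
\dot D_t=(a_t+\bar a_t)D_t,\qquad
\ud(\mb_t-m_t)=\bar a_t(\mb_t-m_t)\ud t+HD_t\ud I_t .
\end{equation}
The first equation yields $D_t=\psi_t\psib_tD_0$, which
proves~\eqref{eq:var}. Now use $a_t=\bar a_t+H^2D_t$ in the first equation
and It\^o's formula in the second:
\[
\dot D_t=2\bar a_tD_t+H^2D_t^2,\qquad
\dot v_t=2\bar a_tv_t+H^2D_t^2 .
\]
The forcing terms agree, so $v_t-D_t=\psib_t^2(v_0-D_0)$. That is,
\begin{equation}\label{eq:exact}
v_t=\psib_t^2\,v_0+\psib_t\,(\psi_t-\psib_t)D_0 .
\end{equation}
If $D_0\ge0$, then $\Sigb_t\ge\Sigma_t$, and~\eqref{eq:psi} gives
$\psib_t\ge\psi_t(\Sigma_0+p)/(\Sigb_0+p)$. Hence
$\psi_t-\psib_t\le\psi_tD_0/(\Sigb_0+p)$, and
\[
(\psi_t-\psib_t)D_0\le\kappa e^{-\lambda_0t}\,
\frac{D_0^2}{p+\max(\Sigma_0,\Sigb_0)} .
\]
Both sides are symmetric in the two Riccati solutions, so this also holds
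for $D_0<0$. Inserting it in~\eqref{eq:exact} proves~\eqref{eq:mean}.

\medskip\noindent
(ii) Couple $\widetilde X_0\sim\pit_0$ optimally with $\Xb_0$, the pair
being independent of $(Z,\bar B,\bar W)$, and set
$\widetilde X_t=\mb_t+\Phi_t(\widetilde X_0-\mb_0)+\eta_t$. Given $\cZ_t$,
this variable is Gaussian, and by~\eqref{eq:rep} it has the same mean and
variance as $\Xb_t$. Its conditional law is therefore $\pit_t$. The claim
follows from $\Xb_t-\widetilde X_t=\Phi_t(\Xb_0-\widetilde X_0)$.

\medskip\noindent
(iii) Since $\dot\Sigma_t=2a_t\Sigma_t+\Sigma_B+H^2\Sigma_t^2\ge2a_t\Sigma_t$,
we have $\Sigma_t\ge\psi_t^2\Sigma_0$, and likewise
$\Sigb_t\ge\psib_t^2\Sigb_0$. If $D_0=0$, then $\delta_t=0$. Otherwise
\[
|\delta_t|=\frac{|D_t|}{\Sigma_t^{1/2}+\Sigb_t^{1/2}}
\le\frac{\psi_t\psib_t}{\min(\psi_t,\psib_t)}\,
\frac{|D_0|}{\Sigma_0^{1/2}+\Sigb_0^{1/2}}
\le\kappa e^{-\lambda_0t}|\delta_0| .
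\]
Also $D_0^2\le4\max(\Sigma_0,\Sigb_0)\,\delta_0^2$. So \eqref{eq:gauss}
and~\eqref{eq:mean} give
\[
\E[\cW(\pit_t,\pi_t)^2]=v_t+\delta_t^2
\le\kappa^2e^{-2\lambda_0t}(v_0+5\delta_0^2)
\le5\kappa^2e^{-2\lambda_0t}\,\cW(\pit_0,\pi_0)^2 .
\]
Jensen's inequality, the triangle inequality and part~(ii) finish the
proof.\qed

\section{Proof of Corollary~\ref{cor}}

In the three rows of Table~\ref{tab}, $G_t$ equals $\bar a_t$,
$\frac12(A+\bar a_t)$ and $\frac12\frac{\mathrm d}{\mathrm dt}\log\Sigb_t$.
So $\Phi_t$ equals $\psib_t$, $(e^{At}\psib_t)^{1/2}$ and
$(\Sigb_t/\Sigb_0)^{1/2}$, and~\eqref{eq:psi} gives the two bounds.

For the D-EnKF, $\eta_t=0$. By~\eqref{eq:rep}, one affine bijection of slope
$\Phi_t$ carries $\pib_0$ to $\pib_t$ and $\pit_0$ to $\pit_t$. Thus
$\cW(\pib_t,\pit_t)=\Phi_t\,\cW(\pib_0,\pit_0)$. Moreover
$\Sigb_t\to\Sigma_\infty$, by~\eqref{eq:var} applied to the constant
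solution $\Sigma_\infty$.

It remains to show that $\cW(\pit_t,\pi_t)\to0$ almost surely. We have seen
that $\delta_t\to0$. By~\eqref{eq:diff} and $D_t=\psi_t\psib_tD_0$,
\[
\mb_t-m_t=\psib_t\Big(\mb_0-m_0+HD_0\int_0^t\psi_s\ud I_s\Big).
\]
By~\eqref{eq:psi}, the expression in parentheses is a martingale bounded in
$L^2$, so it converges almost surely, while $\psib_t\to0$.\qed

\section{Proof of Proposition~\ref{prop:part}}\label{app:part}

We first derive the known equation for the empirical variance
\citep{DT,TMG}. The deviations $\xi^i_t=X^i_t-\mN_t$ sum to zero. Each has
drift $G_t\xi^i_t$ and quadratic variation
$(1-\frac1N)(r_t^2+q_t^2)\ud t$. It\^o's formula and the constraint on the
coefficients give
\[
\ud\SigN_t=\Ricc(\SigN_t)\ud t+\ud\zeta_t,\qquad
\ud\zeta_t=\frac2{N-1}\sum_{i=1}^N\xi^i_t\,(r_t\ud B^i_t+q_t\ud W^i_t).
\]
Here $\frac{\mathrm d}{\mathrm dt}\langle\zeta\rangle_t
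=\frac4{N-1}(r_t^2+q_t^2)\SigN_t$, which has expectation at most $8M/N$.

Let $c=\kappa p=2\lambda_0/H^2$, $x_t=(\SigN_t+p)/c$ and
$y_t=(\Sigb_t+p)/c$. Then $x_t,y_t\ge1/\kappa$, and by~\eqref{eq:factor},
\[
\ud x_t=2\lambda_0x_t(1-x_t)\ud t+c^{-1}\ud\zeta_t,\qquad
\dot y_t=2\lambda_0y_t(1-y_t).
\]
Define $L(x,y)=(x-y)^2+(x^{-1}-y^{-1})^2$. For $x,y\ge1/\kappa$,
\begin{equation}\label{eq:L}
(x-y)^2\le L\le2\kappa^4(x-y)^2,\qquad
\tfrac12\partial_x^2L=1+3x^{-4}-2x^{-3}y^{-1}\le4\kappa^4 .
\end{equation}
Along the noise-free flow, $x-y$ has derivative $2\lambda_0(1-x-y)(x-y)$,
and $x^{-1}-y^{-1}$ has derivative $-2\lambda_0(x^{-1}-y^{-1})$. The
derivative $\dot L$ along that flow therefore satisfies
\[
\dot L+2\lambda_0L=2\lambda_0(x-y)^2\big(3-2x-2y-(xy)^{-2}\big)\le0 .
\]
The inequality holds because the five positive numbers $x,x,y,y,(xy)^{-2}$
have product $1$, and hence sum at least $5$. With $L_t=L(x_t,y_t)$, It\^o's
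formula now gives
\[
e^{2\lambda_0t}L_t\le L_0
+\frac{4\kappa^4}{c^2}\int_0^te^{2\lambda_0s}\ud\langle\zeta\rangle_s
+\frac1c\int_0^te^{2\lambda_0s}\,\partial_xL(x_s,y_s)\ud\zeta_s .
\]
We may assume $\E[L_0]<\infty$, since otherwise the claim is trivial. Stop
along a localizing sequence for the last integral, take expectations, and
apply Fatou's lemma. The result is
\[
c^2\,\E[L_t]\le e^{-2\lambda_0t}c^2\,\E[L_0]
+\frac{4\kappa^4}{2\lambda_0}\cdot\frac{8M}{N}.
\]
Since $\SigN_t-\Sigb_t=c(x_t-y_t)$, the proposition follows
from~\eqref{eq:L}.\qed

\end{document}
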